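# Verifying Quantized GNNs With Readout Is (co)NEXPTIME-Complete: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Chernobrovkin, Sälzer, Schwarzentruber and Troquard proved that three verification tasks for quantized graph neural networks with global readout are (co)NEXPTIME-complete. We give a short proof of both bounds. For membership, a pigeonhole argument on running sums shrinks every witness graph to exponential size. For hardness, we encode a tiling in three numerical features and tell the two successors of a vertex apart by their signs. The only external result used is the hardness of tiling. The membership proof needs no algebraic law, so it also covers floating-point arithmetic, which the original proof does not.

## 1 Introduction

A deployed graph neural network (GNN) computes with numbers of a fixed bitwidth, but its input graphs can be arbitrarily large. To verify it, one must reason about all of these graphs. For a GNN that flags bank accounts, one may ask:

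- Is every account with a hundred foreign payees flagged?
- Does every flagged account have a payee?
- Can an account with only domestic payees be flagged?

Chernobrovkin et al. (2026) call such tasks *sufficiency*, *necessity* and *consistency*. They study them for aggregate-combine GNNs with global readout (ACR-GNNs), with specifications written in a logic $q\mathcal L$. Their main theorem says that consistency and $q\mathcal L$-satisfiability are NEXPTIME-complete, while sufficiency and necessity are coNEXPTIME-complete.

**Contribution.** We reprove this theorem by elementary means.

The original upper bound introduces a quantized variant of quantifier-free Boolean algebra with Presburger arithmetic. It places this variant in NP using a theorem of Kuncak and Rinard (2007), and then verifies an exponential translation of $q\mathcal L$ into it. We replace these three steps by one pumping lemma, applied to the vertex set and to each set of successors. The algorithm then guesses a graph and evaluates the input on it.

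The original lower bound simulates graded modalities, builds a torus from binary counters and two kinds of auxiliary vertices, and refers to Tobies (2000) for the remaining argument. For sufficiency, it also compiles formulas into GNNs. We use one vertex per cell, labeled by its column, row and tile, with the sign alternating between rows. An aggregation applied after ReLU then returns the data of a single neighbor, and the tiling constraints can be written down directly.

**Outline.** Sections 2 and 3 recall the networks, the logic and the tasks. Section 4 proves the upper bound and Section 5 the lower bound.

**Related work.** The definitions and the theorem are those of Chernobrovkin et al. (2026), who build on the PSPACE-completeness result of Sälzer et al. (2025) for networks without readout. The survey of Kuusisto and Lutz (2026, Theorem 47) records the theorem. It notes that the proof of the upper bound needs additional assumptions on the arithmetic and does not apply to floating-point numbers. Sälzer (2026) proves NEXPTIME-hardness for a different problem, degree-bounded satisfiability without readout.

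Several of our ingredients are known. Keeping a few representatives of each type is a classical way to obtain small models. In particular, Zawidzki et al. (2013) treat modal logic with global counting by an exponential model property and a tiling reduction. Ahvonen et al. (2024, Proposition 2.3) observe that sorted floating-point sums see multiplicities only up to a bound. Lemma 3 is a counterpart for arbitrary finite arithmetics, proved by the pumping argument for finite automata. Boolean gates made of ReLUs are standard (Barceló et al. 2020), and so is coloring a grid periodically to distinguish directions. The final counting step in Proposition 9 is due to Tobies (2000, after Lemma 3.6).

## 2 Background

**Quantized numbers.** We fix a family of arithmetics $\mathbb K_n$, where the elements of $\mathbb K_n$ are coded on $n$ bits. The bitwidth $n$ is part of every problem instance and is written in unary. We drop the subscript. The set $\mathbb K$ contains $0$ and $1$. It carries operations $+$ and $\times$, a comparison $\geq$, and an activation function $\alpha:\mathbb K\to\mathbb K$.

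Addition need not be associative, so an order of summation must be chosen. As in Chernobrovkin et al. (2026), a multiset is summed by sorting it along a fixed linear order on $\mathbb K$ and adding from left to right, starting from $0$. We assume that recognizing codes, adding, multiplying and comparing (in either order) take time $2^{\mathrm{poly}(n)}$.

The basic example is the *saturating integers* $\{-2^{n-1},\dots,2^{n-1}-1\}$, where a result out of range is replaced by the nearest endpoint.

**Graphs.** A graph $G=(V,E,\ell)$ has a finite vertex set $V$, an edge relation $E\subseteq V\times V$, and a labeling $\ell$ that gives each vertex a vector of features in $\mathbb K$. We write $E(u)$ for the set of successors of $u$. A *pointed graph* is a pair $(G,u)$ with $u\in V$.

**ACR-GNNs.** An ACR-GNN $\mathcal A$ with $L$ layers computes the states $h_0=\ell$ and

$$h_i(u)=\mathit{comb}_i\Big(h_{i-1}(u),\ \sum_{v\in E(u)}h_{i-1}(v),\ \sum_{v\in V}h_{i-1}(v)\Big).$$

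Sums are taken componentwise, and each $\mathit{comb}_i$ is a feedforward network over $\mathbb K$ with activation $\alpha$. The network accepts $(G,u)$ if a given linear form in $h_L(u)$ is at least $1$. We write $[\![\mathcal A]\!]$ for the set of accepted pointed graphs.

## 3 Logic $q\mathcal L$

**Syntax.** Expressions are built from constants $c\in\mathbb K$ and features $x_i$:

$$\vartheta ::= c\mid x_i\mid \vartheta+\vartheta\mid c\times\vartheta\mid\alpha(\vartheta)\mid \mathit{agg}(\vartheta)\mid \mathit{agg}_\forall(\vartheta).$$

They are stored as directed acyclic graphs, so common subexpressions are shared. A *formula* has the form $\vartheta\geq k$ with $k\in\mathbb K$.

**Semantics.** The value $[\![\vartheta]\!]_{G,u}$ is $c$ for a constant and $\ell(u)_i$ for a feature. The symbols $+$, $\times$ and $\alpha$ are evaluated in $\mathbb K$, and

$$[\![\mathit{agg}(\vartheta)]\!]_{G,u}=\sum_{v\in E(u)}[\![\vartheta]\!]_{G,v},\qquad [\![\mathit{agg}_\forall(\vartheta)]\!]_{G,u}=\sum_{v\in V}[\![\vartheta]\!]_{G,v}.$$

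The set $[\![\vartheta\geq k]\!]$ consists of the pointed graphs at which the value of $\vartheta$ is at least $k$. A formula $\varphi$ is *satisfiable* if $[\![\varphi]\!]\neq\emptyset$.

### 3.1 Link with ACR-GNN Verification

Each task takes a network $\mathcal A$ and a formula $\varphi$ as input.

- VT1 (sufficiency): is $[\![\varphi]\!]\subseteq[\![\mathcal A]\!]$?
- VT2 (necessity): is $[\![\mathcal A]\!]\subseteq[\![\varphi]\!]$?
- VT3 (consistency): is $[\![\varphi]\!]\cap[\![\mathcal A]\!]\neq\emptyset$?

The logic was designed so that a network can be read as a formula. We recall the argument of Chernobrovkin et al. (2026).

**Lemma 1.** *From $\mathcal A$ one can compute in polynomial time a formula $\varphi_{\mathcal A}$ with $[\![\varphi_{\mathcal A}]\!]=[\![\mathcal A]\!]$.*

*Proof.* The components of $h_0$ are features. Every later scalar computed by $\mathcal A$ is obtained from constants and earlier scalars by one of $+$, $c\,\times$, $\alpha$, $\mathit{agg}$ and $\mathit{agg}_\forall$. Create one node for each such step, and compare the last node with $1$. ∎

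## 4 Complexity Upper Bound

**Theorem 2.** *Let $\alpha$ be computable in time $2^{\mathrm{poly}(n)}$. Then $q\mathcal L$-satisfiability and VT3 are in NEXPTIME, and VT1 and VT2 are in coNEXPTIME.*

We show that it suffices to look at graphs of exponential size.

### 4.1 Pumping Sums

Fix a graph $G=(V,E,\ell)$ and a set $\Gamma$ of $m$ expressions that is closed under subexpressions. For $v\in V$ and $S\subseteq V$, put

$$\mathrm{type}(v)=\big([\![\vartheta]\!]_{G,v}\big)_{\vartheta\in\Gamma},\qquad \mathrm{sum}(S)=\Big(\sum_{v\in S}[\![\vartheta]\!]_{G,v}\Big)_{\vartheta\in\Gamma}.$$

Both are always computed in $G$. They belong to $\mathbb K^\Gamma$, which has at most $M:=2^{nm}$ elements. Note that $\mathrm{sum}(S)$ depends only on how many vertices of each type $S$ contains.

**Lemma 3.** *If $S$ has at least $M$ vertices of type $T$, then one can remove between $1$ and $M$ of them without changing $\mathrm{sum}(S)$.*

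*Proof.* For each $\vartheta\in\Gamma$, the sorted list of the values of $\vartheta$ on $S$ contains at least $M$ consecutive copies of $T_\vartheta$. For $0\le i\le M$, let $\rho_i(\vartheta)$ be the running total after the first $i$ of these copies have been added. Two of the $M+1$ vectors $\rho_0,\dots,\rho_M\in\mathbb K^\Gamma$ coincide, say $\rho_i=\rho_j$ with $i<j$. Removing $j-i$ vertices of type $T$ cuts the copies $i+1,\dots,j$ out of every list. Each summation then continues from the same running total with the same remaining terms. ∎

### 4.2 Small Models

**Proposition 4.** *There is a graph $G'$ on a set $W\subseteq V$ such that $|W|<2M^2$, every type occurring in $V$ occurs in $W$, and*

$$[\![\vartheta]\!]_{G',u}=[\![\vartheta]\!]_{G,u}\qquad\text{for all }\vartheta\in\Gamma\text{ and }u\in W.$$

*Proof.* **Vertices.** Start from $V$. While some type has at least $2M$ vertices left, apply Lemma 3 to that type. The resulting set $W$ satisfies $\mathrm{sum}(W)=\mathrm{sum}(V)$ and $|W|<2M^2$. Of each type, it retains either all vertices or at least $M$.

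**Edges.** For each $u\in W$, apply Lemma 3 repeatedly to $E(u)$, until every type has fewer than $M$ vertices left. The set $W$ has at least as many vertices of each type as this reduced set. So we can choose $E'(u)\subseteq W$ with exactly as many vertices of each type as the reduced set. Then $\mathrm{sum}(E'(u))=\mathrm{sum}(E(u))$.

**Values.** Let $G'=(W,E',\ell|_W)$. We use induction on $\vartheta$. Constants and features keep their values. The cases of $+$, $\times$ and $\alpha$ follow from the induction hypothesis at $u$. For local aggregation,

$$[\![\mathit{agg}(\vartheta)]\!]_{G',u}=\sum_{v\in E'(u)}[\![\vartheta]\!]_{G,v}=\sum_{v\in E(u)}[\![\vartheta]\!]_{G,v}=[\![\mathit{agg}(\vartheta)]\!]_{G,u}.$$

The first equality uses the induction hypothesis, and the second uses $\mathrm{sum}(E'(u))=\mathrm{sum}(E(u))$. For $\mathit{agg}_\forall$, replace $E'(u)$ by $W$ and $E(u)$ by $V$. ∎

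*Proof of Theorem 2.* By Lemma 1, VT3 and the complements of VT1 and VT2 each ask for a pointed graph at which $\varphi$ and $\varphi_{\mathcal A}$ have prescribed truth values. Satisfiability asks the same for $\varphi$ alone. Let $\Gamma$ be the set of subexpressions of these formulas. The type of a vertex determines their truth values. So by Proposition 4, if there is a witness, there is one with fewer than $2^{2nm+1}$ vertices.

Guess such a pointed graph, evaluate the expressions of $\Gamma$ bottom-up at all its vertices, and check the truth values. This takes time $2^{\mathrm{poly}(n,m)}$. ∎

**Remark 5.** No law of arithmetic was used. Theorem 2 therefore holds for integer, fixed-point and floating-point formats, whether they saturate or wrap around. It also holds if equal values are first added among themselves and the subtotals are added afterwards, as in the encoding of Chernobrovkin et al. (2026). In that case, let $\rho_i(\vartheta)$ in Lemma 3 be the subtotal of $i$ copies.

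## 5 Complexity Lower Bound

**Theorem 6.** *$q\mathcal L$-satisfiability and VT3 are NEXPTIME-hard, and VT1 and VT2 are coNEXPTIME-hard. This holds already over the saturating integers with $\alpha=\mathrm{ReLU}$, that is, $\alpha(k)=\max(0,k)$.*

The original reduction also works with integer values. Remark 10 extends ours to fixed-point and floating-point formats.

We use the following result (Tobies 2000, Corollary 3.3, derived from Börger et al. 1997, Theorem 6.1.2). There are a set of tiles $D=\{1,\dots,|D|\}$ and relations $R_h,R_v\subseteq D\times D$ for which this problem is NEXPTIME-hard:

> Given a word $w=w_1\cdots w_r$ over $D$, let $N=2^{r+1}$ and $I=\{1,\dots,N\}$. Let $s(i)=i+1$ for $i<N$, and $s(N)=1$. Is there a *tiling*, that is, a map $\tau:I^2\to D$ with $\tau(i,1)=w_i$ for $i\le r$ and, for all $i,j\in I$,
> $$\big(\tau(i,j),\tau(s(i),j)\big)\in R_h,\qquad\big(\tau(i,j),\tau(i,s(j))\big)\in R_v\ ?$$

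Given $w$, we choose a bitwidth $n=O(r)$ such that $\mathbb K$ contains $N^2+1$ and $|D|$.

### 5.1 Tests

Call an expression *nonnegative* if its value is at least $0$ at every pointed graph. Constants $c\geq0$ and expressions $\alpha(\vartheta)$ are nonnegative. By saturation, $+$, $\mathit{agg}$ and $\mathit{agg}_\forall$ preserve this property. A *test* is a Boolean combination of comparisons $\vartheta\le\vartheta'$ between nonnegative expressions. We use $=$ and $<$ as abbreviations.

**Lemma 7.** *From a test $\beta$ one can compute in polynomial time an expression $[\beta]$ whose value is $1$ where $\beta$ holds and $0$ elsewhere.*

*Proof.* Write $\vartheta-\vartheta'$ for $\vartheta+(-1)\times\vartheta'$, and put

$$[\vartheta\le\vartheta']=\alpha\big(1-\alpha(\vartheta-\vartheta')\big),\qquad[\neg\beta]=1-[\beta],\qquad[\beta\wedge\gamma]=\alpha\big([\beta]-[\neg\gamma]\big).$$

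These definitions are correct over $\mathbb Z$. Every subtraction has two nonnegative arguments, so none overflows. ∎

### 5.2 Reduction from Tiling

We use three features $x_1,x_2,x_3$. Their positive and negative parts form two triples of nonnegative expressions:

$$p=\big(\alpha(x_1),\alpha(x_2),\alpha(x_3)\big),\qquad q=\big(\alpha(-x_1),\alpha(-x_2),\alpha(-x_3)\big).$$

We apply $\mathit{agg}$ to triples componentwise. The cell $(i,j)$ with tile $d$ will be labeled $(i,j,d)$ if $j$ is odd, and $(-i,-j,-d)$ if $j$ is even.

**Example 8.** Suppose a vertex labeled $(3,5,d)$ has two successors, labeled $(4,5,e)$ and $(-3,-6,-f)$. At this vertex, $\mathit{agg}(p)=(4,5,e)$ describes the cell to the east, and $\mathit{agg}(q)=(3,6,f)$ describes the cell to the north.

For nonnegative expressions $\vartheta,\vartheta'$ and triples $a,b$ of such expressions, define the tests

$$\begin{aligned}
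\mathit{next}(\vartheta,\vartheta')&:=(\vartheta<N\wedge\vartheta'=\vartheta+1)\vee(\vartheta=N\wedge\vartheta'=1),\\
\mathit{east}(a,b)&:=\mathit{next}(a_1,b_1)\wedge a_2=b_2\wedge\textstyle\bigvee_{(d,e)\in R_h}(a_3=d\wedge b_3=e),\\
\mathit{north}(a,b)&:=a_1=b_1\wedge\mathit{next}(a_2,b_2)\wedge\textstyle\bigvee_{(d,e)\in R_v}(a_3=d\wedge b_3=e),\\
\mathit{init}(a)&:=\textstyle\bigwedge_{i=1}^{r}\big((a_1=i\wedge a_2=1)\to a_3=w_i\big).
\end{aligned}$$

These restate the definition of a tiling. The next three tests connect them to the graph:

$$\begin{aligned}
\mathit{cell}(a,b)&:=b=(0,0,0)\wedge\mathit{init}(a)\wedge\mathit{east}(a,\mathit{agg}(a))\wedge\mathit{north}(a,\mathit{agg}(b)),\\
\mathit{good}&:=\mathit{agg}(1)=2\wedge\big(\mathit{cell}(p,q)\vee\mathit{cell}(q,p)\big),\\
\beta_w&:=p_1=1\wedge p_2=1\wedge\mathit{agg}_\forall(1)=N^2\wedge\mathit{agg}_\forall([\mathit{good}])=N^2.
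\end{aligned}$$

The test $\beta_w$ can be computed from $w$ in polynomial time.

**Proposition 9.** *A tiling exists if and only if $\beta_w$ holds at some pointed graph.*

*Proof.* ($\Rightarrow$) Let $\tau$ be a tiling. Take the vertex set $I^2$, with edges from $(i,j)$ to $(s(i),j)$ and to $(i,s(j))$. Label $(i,j)$ by $\pm(i,j,\tau(i,j))$, with the sign $+$ exactly when $j$ is odd.

The east successor of a vertex has the same sign as the vertex. The north successor has the opposite sign, also when $j=N$, because $N$ is even. So on an odd row, $q$ is zero, while $p$, $\mathit{agg}(p)$ and $\mathit{agg}(q)$ are the unsigned labels of the vertex, its east successor and its north successor. Hence $\mathit{cell}(p,q)$ holds there. In the same way, $\mathit{cell}(q,p)$ holds on even rows. All $N^2$ vertices satisfy $\mathit{good}$, and $\beta_w$ holds at $(1,1)$.

($\Leftarrow$) Let $\beta_w$ hold at $(G,u_0)$. Since $N^2+1\in\mathbb K$, a sum of zeros and ones equals a number $k\le N^2$ exactly when it has $k$ ones. So $G$ has exactly $N^2$ vertices, all of them satisfy $\mathit{good}$, and each has exactly two successors.

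Call a vertex *positive* if it satisfies $\mathit{cell}(p,q)$, and *negative* otherwise, in which case it satisfies $\mathit{cell}(q,p)$. Thus $q$ is zero at positive vertices and $p$ is zero at negative ones. Let $c(v)$ be the value of $p$ at $v$ if $v$ is positive, and the value of $q$ otherwise. We claim:

$$\text{every vertex }u\text{ has successors }v,v'\text{ with }\mathit{east}(c(u),c(v))\text{ and }\mathit{north}(c(u),c(v')).\tag{1}$$

Suppose $u$ is positive. The third components of $\mathit{agg}(p)$ and $\mathit{agg}(q)$ at $u$ are tiles, so they are nonzero. Hence $u$ has a positive successor $v$ and a negative successor $v'$. It has no others, so $\mathit{agg}(p)=c(v)$ and $\mathit{agg}(q)=c(v')$ at $u$. Now $\mathit{cell}(p,q)$ gives (1). If $u$ is negative, exchange $p$ with $q$ and "positive" with "negative".

Let $\mathrm{pos}(v)$ consist of the first two components of $c(v)$. Since $p_1=p_2=1$ at $u_0$, this vertex is positive and $\mathrm{pos}(u_0)=(1,1)$. By (1), whenever $(i,j)\in I^2$ is in the image of $\mathrm{pos}$, so are $(s(i),j)$ and $(i,s(j))$. The image therefore contains $I^2$. There are only $N^2$ vertices, so $\mathrm{pos}$ is a bijection onto $I^2$.

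Define $\tau(\mathrm{pos}(v))=c(v)_3$. By (1), $\tau$ takes values in $D$ and respects $R_h$ and $R_v$. The test $\mathit{init}$ gives $\tau(i,1)=w_i$ for $i\le r$. ∎

*Proof of Theorem 6.* Let $\varphi$ be the formula $[\beta_w]\geq1$, and let $\bar\varphi$ be $[\neg\beta_w]\geq1$. For $b\in\{0,1\}$, let $\mathcal A_b$ be the one-layer network whose only neuron has zero weights and bias $b$, and which accepts when this neuron outputs at least $1$. Then $\mathcal A_1$ accepts every pointed graph and $\mathcal A_0$ accepts none. By Proposition 9,

$$\begin{aligned}
\text{a tiling exists}&\iff[\![\varphi]\!]\neq\emptyset&&\iff[\![\varphi]\!]\cap[\![\mathcal A_1]\!]\neq\emptyset,\\
\text{no tiling exists}&\iff[\![\varphi]\!]\subseteq[\![\mathcal A_0]\!]&&\iff[\![\mathcal A_1]\!]\subseteq[\![\bar\varphi]\!].
\end{aligned}$$

These are polynomial-time reductions to satisfiability, VT3, VT1 and VT2, respectively. ∎

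**Remark 10.** Theorem 6 also holds for saturating signed binary fixed-point formats, and for saturating IEEE-style floating-point formats with subnormal numbers. We require that a bitwidth polynomial in $r$ represents all integers up to $\max(N^2+1,|D|)$.

Only the comparison in Lemma 7 changes. In these formats, the computed difference of two nonnegative numbers has the correct sign, but it may lie strictly between $0$ and $1$. There is a chain of at most $n$ multiplications by positive constants that takes the least positive number to $1$. In fixed point, it consists of doublings. In floating point, it consists of one multiplication by the largest power of two, followed by doublings.

Apply this chain to $\alpha(\vartheta-\vartheta')$ before subtracting from $1$. Since rounding is monotone, the chain returns $0$ if $\vartheta\le\vartheta'$ and at least $1$ otherwise. So Lemma 7 holds again. The proof of Proposition 9 is unchanged, because it never assumes that the features of $G$ are integers.

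## 6 Conclusion and Future Work

Theorems 2 and 6 together give the theorem of Chernobrovkin et al. (2026): $q\mathcal L$-satisfiability and VT3 are NEXPTIME-complete, and VT1 and VT2 are coNEXPTIME-complete. By Remarks 5 and 10, the same classification holds for the usual fixed-point and floating-point formats. Undirected graphs are a natural next case, since the rewiring in Proposition 4 does not preserve symmetry.

**Limitations.** We keep two conventions of the original theorem. Summands are sorted by value before they are added, and the lower bound lets the bitwidth grow with the input.
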